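# When Does Ray Shooting Find the Center of a Convex Concept?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *ray shooting* an agent draws a random line through its current point in a convex body and moves to the midpoint of the resulting chord. The process was proposed for shaped search as a way to reach the center of a centrally symmetric body, with only its speed left open. We ask whether it reaches the center at all. In the plane it always does. For high-dimensional $\ell_p$ balls there is a phase transition: the process converges to the center if $p<p_*\approx 4.437$, and almost surely fails to do so if $p>p_*$. In the $d$-dimensional cube it spends most of its time within distance $O(1/d)$ of the *boundary*, from every starting point other than the center. We then let the agent move only a fraction $\alpha$ of the way to the midpoint. The critical fraction for the cube is $(4+o(1))(\ln d)/d$. Using a dimension-free Gaussian inequality for norms, we show that $\alpha=c/d$ works for every isotropic symmetric body. Finally, we give an isotropic body on which every choice of step sizes takes exponential time.

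**Keywords:** behavioral shaping, ray shooting, convex bodies, random projections

## 1. Introduction

A learner who is being shaped must remain successful while the teacher narrows the set of rewarded actions. A sensible strategy is to stay in the middle of that set. Chhabra, Jacobs, and Štefankovič (2007) formalized shaping as search in a nested sequence of concepts, and suggested a simple way to find the middle: keep bisecting chords. They state without proof that, for uniformly random directions, this converges to the center of any centrally symmetric convex body. Their Question 2 asks how many iterations it takes. Their theorem on ray shooting concerns a damped deterministic version on ellipsoids, and does not depend on the statement.

Our purpose is to find out where the process actually goes. Each step corrects the error in one direction and adds noise in the others. We show that the noise can win, determine when it wins for $\ell_p$ balls, and determine up to a logarithmic factor how much damping suppresses it in all isotropic bodies.

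On an ellipsoid, bisecting a chord is exact line search for a quadratic function. Convergence then belongs to the theory of randomized linear solvers (Strohmer and Vershynin, 2009; Gower and Richtárik, 2015). Near the center of a general body a step is approximately an oblique projection, of the kind used by Kwapień and Mycielski (2001) in Banach spaces. Lorenz et al. (2018) give a mean-square condition for the convergence of random oblique projections, and our inequality (3) yields a condition of this type. There are two differences. First, our process is nonlinear, and we also study it far from its fixed point. Second, we have to derive the condition from convexity, with no smoothness assumption.

Chords are also used for centering polytopes (Moretti, 2003) and in the hit-and-run sampler (Smith, 1984). The former method averages over directions supplied by the facets, and the latter moves to a random point of the chord. We know of no earlier convergence or divergence theorem for random chord bisection beyond ellipsoids.

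Section 2 defines the process and states the results. Section 3 gives a convergence criterion and treats the plane. Sections 4 and 5 deal with $\ell_p$ balls and the cube, Section 6 with general bodies, and Section 7 with the running time. Section 8 lists open problems.

## 2. A Formal Model of Ray Shooting

Throughout, $K\subseteq\mathbb R^d$, $d\ge2$, is a convex body with $K=-K$, and $N$ is the norm whose unit ball is $K$. We write $|\cdot|$ and $B$ for the Euclidean norm and unit ball, and choose $r,R>0$ with $rB\subseteq K\subseteq RB$. The body is *isotropic* if the uniform distribution on it has identity covariance. The vector $g$ is standard Gaussian in $\mathbb R^d$, and $Z$ is standard Gaussian in $\mathbb R$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For $x$ in the interior of $K$ define $\rho_+,\rho_->0$ by $N(x\pm\rho_\pm g)=1$, and let
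$$m=m(x,g)=(\rho_+-\rho_-)/2 .$$
The chord through $x$ in direction $g$ has midpoint $x+mg$.

**Definition 2.1** Let $\alpha\in(0,1]$ and $T_gx=x+\alpha\, m(x,g)g$. *Ray shooting with step $\alpha$* is the process $X_{n+1}=T_{g^{(n)}}X_n$, where the $g^{(n)}$ are independent copies of $g$ and $X_0\neq0$ is an interior point of $K$. The process *finds the center* if $P(X_n\to0)=1$ for every such $X_0$. It *misses the center* if $P(X_n\to0)=0$ for every such $X_0$.

Plain chord bisection is the case $\alpha=1$.

### 2.1 Our Results

Planar pictures suggest that the process always works, and in the plane they are right.

**Proposition 2.2** *If $d=2$, then ray shooting finds the center for every $K$ and every $\alpha$.*

In high dimension the answer depends on the body. For $1\le p<\infty$ let
$$\kappa_p=\frac{E|Z|^{2p-2}}{(E|Z|^p)^2}=\frac{\sqrt\pi\,\Gamma(p-\frac12)}{2\,\Gamma(\frac{p+1}2)^2}.$$

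**Theorem 2.3** *Fix $p\in[1,\infty)$ and $\alpha\in(0,1]$. Let $K$ be the unit ball of $\ell_p^d$, with $d$ sufficiently large.*

1. *If $\alpha\kappa_p<2$, then ray shooting finds the center. Almost surely every limit point of $\frac1n\ln|X_n|$ equals $-\big(\alpha(2-\alpha\kappa_p)+o(1)\big)/(2d)$, where $o(1)$ refers to $d\to\infty$.*
2. *If $\alpha\kappa_p>2$, then ray shooting misses the center.*

Since $\Gamma'/\Gamma$ is increasing, $\kappa_p$ decreases on $[1,2]$ and increases on $[2,\infty)$. Also $\kappa_1=\pi/2$, $\kappa_4=5/3$ and $\kappa_5=105\pi/128$. Hence $\kappa_p=2$ has a unique solution $p_*\in(4,5)$, numerically $p_*\approx4.437$. In particular, in high dimension plain bisection finds the center of the $\ell_4$ ball and misses the center of the $\ell_5$ ball.

For the cube the failure is much stronger. Let $\delta(x)=1-\|x\|_\infty$ be the distance to the boundary, and let $\ln^+=\max\{\ln,0\}$.

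**Theorem 2.4** *Let $K=[-1,1]^d$.*

1. *Fix $\varepsilon>0$ and let $d$ be sufficiently large. Ray shooting finds the center if $\alpha\le(4-\varepsilon)(\ln d)/d$, and misses it if $\alpha\ge(4+\varepsilon)(\ln d)/d$.*
2. *For $\alpha=1$, every $d$, and every interior $X_0\ne0$, almost surely*
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}\ln^+\big(d\cdot\delta(X_j)\big)\le C .$$

By part 2, for $\lambda>1$ the long-run fraction of time spent farther than $\lambda/d$ from the boundary is at most $C/\ln\lambda$. A uniformly random point has expected distance $1/(d+1)$ from the boundary. By this measure, and up to a constant, bisection centers no better than guessing.

Next we show that no isotropic body needs much more damping than the cube.

**Theorem 2.5** *Ray shooting finds the center in each of the following cases.*

1. *$K$ is arbitrary and $\alpha<1/(L\sqrt d+2L^2)$, where $L=R/r$.*
2. *$K$ is isotropic and $\alpha\le c/d$.*

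In John's position we can take $L\le\sqrt d$, so part 1 allows every $\alpha<1/(3d)$. Up to scaling, the cube is both isotropic and in John's position. Both bounds of order $1/d$ are therefore optimal up to a factor $O(\ln d)$. The table collects the results for large $d$.

| Body | Finds the center | Misses the center |
|---|---|---|
| $\ell_p$ ball | $\alpha<2/\kappa_p$ | $\alpha>2/\kappa_p$ |
| cube | $\alpha\le(4-\varepsilon)(\ln d)/d$ | $\alpha\ge(4+\varepsilon)(\ln d)/d$ |
| isotropic | $\alpha\le c/d$, for all $K$ | $\alpha\ge(4+\varepsilon)(\ln d)/d$, for some $K$ |

Isotropy guarantees convergence of the damped process, but not a useful speed.

**Theorem 2.6** *For every sufficiently large even $d$ there are an isotropic $K$ and a point $X_0$ with $N(X_0)=1/2$ such that*
$$P\big(N(X_j)\le1/4\text{ for some }j\le n\big)\le(n+1)e^{-cd}.$$
*This holds even if each step size in $[0,1]$ is chosen as a function of the past.*

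Theorem 2.5 rests on the following inequality, proved in the appendix. We write $\partial_v$ for the derivative in direction $v$.

**Lemma 2.7** *Let $N$ be a norm on $\mathbb R^d$ with $N\le|\cdot|$. For every vector $v$,*
$$E\,\frac{\langle g,v\rangle\,\partial_vN(g)}{N(g)}\ \ge\ \frac12\,E\,\frac{(\partial_vN(g))^2}{N(g)+2}.$$

The left side is nonnegative by the theorem of Anderson (1955). It is an integral of the convex influences studied by De et al. (2021). Livshyts (2021, Theorem 1.5) gives a related stability bound for convex sets, with a factor $d+1$. For our application the constant must be independent of the dimension.

## 3. Basic Results and Planar Bodies

We first linearize the process at the center. The triangle inequality gives $|\rho_\pm N(g)-1|\le N(x)$, and hence $N(mg)\le N(x)$. If $N$ is differentiable at $g$, which holds almost surely, then as $x\to0$,
$$1=\rho_\pm N(g\pm x/\rho_\pm)=\rho_\pm N(g)\pm\partial_xN(g)+o(|x|).$$
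Therefore
$$T_gx=A_gx+o(|x|),\qquad\text{where}\quad A_gx=x-\alpha\frac{\partial_xN(g)}{N(g)}\,g. \tag{1}$$
Let $q$ be the cosine of the angle between $g$ and $x$. Both $T_gx$ and $A_gx$ lie on the line $x+\mathbb Rg$, within $N$-distance $N(x)$ of $x$. Thus
$$\sqrt{1-q^2}\ \le\ \frac{|T_gx|}{|x|},\ \frac{|A_gx|}{|x|}\ \le\ 1+\frac Rr. \tag{2}$$

Deciding stability from the drift of the logarithm is a classical method (see Khasminskii, 2012). For ray shooting it gives a global criterion.

**Lemma 3.1** *Let $\|\cdot\|$ be any norm, and let $\chi(v)=E\ln(\|A_gv\|/\|v\|)$ for $v\ne0$.*

1. *If $\chi>0$ everywhere, then ray shooting misses the center.*
2. *If $\chi<0$ everywhere, then it finds the center, and almost surely all limit points of $\frac1n\ln|X_n|$ lie in $[\min\chi,\max\chi]$.*

**Proof:**
Let $h(x)=E\ln(\|T_gx\|/\|x\|)$. By (2), the logarithms defining $h$ and $\chi$ have second moments bounded by some $H$ independent of the point. They are therefore uniformly integrable. Hence $\chi$ is continuous, and (1) together with compactness of the sphere gives $h(x)-\chi(x)\to0$ as $x\to0$. Write
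$$\ln\|X_n\|=\ln\|X_0\|+\sum_{j<n}h(X_j)+M_n .$$
The martingale $M_n$ has increments of conditional variance at most $H$, so $M_n/n\to0$ almost surely. On the event $X_n\to0$, the limit points of $\frac1n\ln\|X_n\|$ thus lie in $[\min\chi,\max\chi]$. Since $K$ is bounded, this proves part 1. For part 2 it remains to prove convergence.

Choose $\varepsilon,\beta>0$ such that $h(x)\le-2\beta$ for $0<\|x\|\le\varepsilon$. By the Hájek–Rényi inequality for martingales (Chow, 1960),
$$P(M_n>D+\beta n\text{ for some }n)\le\sum_{n\ge1}\frac H{(D+\beta n)^2}\le\frac12$$
for a suitable $D$. If $\|X_0\|\le\varepsilon e^{-D}$, then outside this event induction gives $\|X_n\|\le\varepsilon e^{-\beta n}$. So there is $\tau\in(0,1)$ such that the process converges with probability at least $1/2$ from every point of $\tau K$.

Now let $N(x)\ge\tau$ and $N(e)\le\tau^2/16$. The line $x+t(x+e)$ passes through the interior point $-e$ at $t=-1$. It therefore leaves $K$ at parameters $t_-<-1<t_+$, and $|t_\pm|\le2/N(x+e)\le4/\tau$. Consequently $N(t_\pm e)\le\tau/4$ and
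$$\big|\,|1+t_\pm|\,N(x)-1\big|\le\tau/4 .$$
The midpoint of this chord has norm at most $\tau/2$, so a step along it multiplies $N(x)$ by at most $1-\alpha/2$. The set of these directions has probability bounded below uniformly in $x$, and a bounded number of such steps leads into $\tau K$.

Hence $P(X_n\to0)$ is bounded below uniformly in $X_0$. By the Markov property and Lévy's zero-one law it equals 1. ■

**Proof of Proposition 2.2:**
We use the antinorm $\|v\|=\max_{w\in K}|\det(w,v)|$ (see Martini and Swanepoel, 2006). Let $u=g/N(g)$ and $v'=v-\partial_vN(g)\,u$. The vector $v'$ is orthogonal to $\nabla N(g)$, so it is parallel to the supporting line of $K$ at $u$. Hence
$$\|v'\|=|\det(u,v')|=|\det(u,v)|\le\|v\|,$$
with strict inequality when $g$ is nearly parallel to $v$. Since $A_gv=(1-\alpha)v+\alpha v'$, we get $\chi(v)<0$, and Lemma 3.1 applies. ■

From now on $\chi$ refers to the Euclidean norm. For a unit vector $v$ put
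$$s=-|g|\,\partial_vN(g)/N(g),\qquad q=\langle g,v\rangle/|g| .$$
Then $|A_gv|^2=1+2\alpha sq+\alpha^2s^2$, and therefore
$$2\chi(v)\le2\alpha E[sq]+\alpha^2E[s^2]. \tag{3}$$

## 4. The $\ell_p$ Balls

Let $K$ be the unit ball of $\ell_p^d$, $1\le p\le\infty$. The relevant quantity is
$$S=|g|\,|\nabla N(g)|/N(g),$$
the secant of the angle between a ray from the center and the normal at its exit point. We can take $R/r\le\sqrt d$, so $|s|\le S\le\sqrt d$.

As quadratic forms in $v$, both $E[sq]$ and $E[s^2]$ are invariant under permutations and sign changes of the coordinates. They are thus multiples of $|v|^2$. Taking traces and using $\langle\nabla N(g),g\rangle=N(g)$, we get
$$E[sq]=-1/d,\qquad E[s^2]=E[S^2]/d. \tag{4}$$
We need a converse to (3), which is proved in the appendix.

**Lemma 4.1** *For sufficiently large $d$, all $p$ and $\alpha$, and every unit vector $v$,*
$$2\chi(v)\ge-\frac{2\alpha}d+\Big(1-\frac C{\sqrt{\ln d}}\Big)E\ln(1+\alpha^2s^2)-\frac1{d^3}.$$

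**Proof of Theorem 2.3:**
Let $\mu_a=\frac1d\sum_i|g_i|^a$. Then $S^2=\mu_2\,\mu_{2p-2}/\mu_p^2$, which tends to $\kappa_p$ in probability. Every fixed positive moment of $\mu_a$ is bounded as $d\to\infty$. So is every fixed negative moment, because the AM-GM inequality gives
$$E\mu_a^{-b}\le\big(E|Z|^{-ab/d}\big)^d\longrightarrow e^{-ab\,E\ln|Z|}.$$
Hence $S^2$ is uniformly integrable and $E[S^2]\to\kappa_p$.

Next, $s=-\sum_iv_i\,\mathrm{sgn}(g_i)\,w_i$, where $w_i=d^{-1/2}\mu_2^{1/2}|g_i|^{p-1}/\mu_p$. Averaging first over the signs,
$$E[s^4]\le3E\Big(\sum_iv_i^2w_i^2\Big)^2\le3E[w_1^4]=O(d^{-2}).$$
Combining (3), (4), Lemma 4.1 and $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, we obtain
$$2d\,\chi(v)=-2\alpha+\alpha^2\kappa_p+o(1)$$
uniformly in $v$. Both parts follow from Lemma 3.1. ■

**Proof of part 1 of Theorem 2.4:**
Here $S^2=|g|^2/\|g\|_\infty^2\le d$. Let $k=d/(2\ln d)$. Gaussian tail estimates give $S^2/k\to1$ in probability, and $P(\|g\|_\infty^2\le(2-\eta)\ln d)=o(1/d)$ for each fixed $\eta>0$. Hence $E[S^2]\le(1+o(1))k$. If $\alpha k\le2-\varepsilon/2$, then (3) and (4) give $\chi<0$.

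Suppose that $\alpha k\ge2+\varepsilon/2$. We have $s^2=S^2v_I^2$, where the index $I$ of the largest $|g_i|$ is uniform and independent of $S$. Thus
$$d\,E\ln(1+\alpha^2s^2)=E\sum_i\ln(1+\alpha^2S^2v_i^2)\ge E\ln(1+\alpha^2S^2)\ge(1-o(1))\ln(1+\alpha^2k),$$
uniformly in $\alpha$. If $\alpha\le k^{-2/3}$, the right side is $(1-o(1))\alpha^2k$. Otherwise concavity gives $\ln(1+\alpha^2k)\ge\alpha\ln(1+k^{1/3})$. In both cases the right side is at least $(2+\varepsilon/4)\alpha$ for large $d$. Since $\alpha\ge1/d$, Lemma 4.1 gives $\chi>0$. Lemma 3.1 finishes the proof. ■

## 5. Escape to the Boundary of the Cube

In this section $K=[-1,1]^d$ and $\alpha=1$. We construct a potential that is bounded above and increases in expectation unless the point is within $O(1/d)$ of the boundary. Since $\delta\le1$, we may assume that $d$ exceeds a large absolute constant.

Fix an interior point $x\ne0$. By symmetry assume $x_1\ge\dots\ge x_d\ge0$. Put
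$$a_i=1-x_i,\qquad b_i=1+x_i,\qquad\delta=a_1,\qquad\sigma^2=E[m^2].$$
The product $m|g|$ depends only on the direction of $g$, and $E|g|^{-2}=1/(d-2)$. Hence
$$E\big[m^2|g|^2\big]=(d-2)\sigma^2. \tag{5}$$
The next two lemmas bound the inward pull from above and the noise from below. Their proofs are in the appendix.

**Lemma 5.1** $\ \sum_i|E[mg_i]|\le C(\delta+\sigma+1/d)$.

Choose $\theta>0$ so that the numbers $z_i=a_i\theta$ and $\pi_i=P(|Z|>z_i)$ satisfy $\sum_i\pi_i=1/2$. Then every $z_i$ exceeds $1/2$. Let $z$ be the least number with $\sum_{z_i\le z}\pi_i\ge1/4$, and let $J=\{i:z_i\le z\}$. By minimality, and because $\pi_i\le e^{-z_i^2/2}$ and $a_i/\delta=z_i/z_1$,
$$\sum_{z_i\ge z}\pi_i>\frac14,\qquad\frac12<z\le\sqrt{2\ln(4d)},\qquad a_i\le2\delta z_i. \tag{6}$$

**Lemma 5.2** *There are disjoint events $F_i$, $i\in J$, with $P(F_i)\ge c\pi_i$, such that $|m|\ge x_i\delta/(32z^3)$ on $F_i$. Moreover, $P(|g_j|\ge1/4\mid F_i)\ge c$ for every $j$, and $P(|g|^2\ge cd\mid F_i)\ge1/2$.*

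**Proof of part 2 of Theorem 2.4:**
Define an even function $\psi$ on $[-1,1]$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(y)=1+\frac d{(1+d(1-|y|))^2}.$$
On $[0,1]$ the function $\psi'$ is convex and $\psi'(1)\le2$, so $|\psi'(y)|\le2|y|$. Our potential is
$$V(x)=\ln|x|^2+\sum_i\psi(x_i).$$
Let $D_1$ and $D_2$ be the expected one-step changes of its two terms. We will show
$$D_1+D_2\ge\frac{c\ln^+(d\delta)-C}{d}. \tag{7}$$

We begin with a bound on $D_1$. Put $s=m|g|/|x|$, and let $q$ be as in (2). Then
$$\frac{|x+mg|^2}{|x|^2}=1-q^2+(s+q)^2\ge(1-q^2)\big(1+(s+q)^2\big).$$
Also $1+s^2\le(1+(s+q)^2)^2(1+q^2)^2$. Since $E[q^2]=1/d$ and $-E\ln(1-q^2)\le E\frac{q^2}{1-q^2}=\frac1{d-3}$, we obtain
$$D_1\ge\tfrac12E\ln(1+s^2)-C/d. \tag{8}$$

Next write $D_2=\sum_i\psi'(x_i)E[mg_i]+G$, where $G$ is the sum of the expected Taylor remainders. By $\psi''\ge1$ and (5), we have $G\ge\frac{d-2}2\sigma^2$. The Cauchy–Schwarz inequality and Lemma 5.1 give, respectively,
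$$D_2\ge G-2|x|\sigma,\qquad D_2\ge G-C(\delta+\sigma+1/d). \tag{9}$$

*Case 1: $\delta\ge d^{-1/4}$.* On $F_i\cap\{|g|^2\ge cd\}$, Lemma 5.2 and (6) give $s^2\ge d^{1/3}x_i^2/|x|^2$. The weights $\pi_i\mathbf 1_{i\in J}$ are ordered in the same way as the $x_i$, and their sum is at least $1/4$. By Chebyshev's sum inequality, for every increasing $f\ge0$,
$$Ef(s^2)\ge\frac cd\sum_if\big(d^{1/3}x_i^2/|x|^2\big).$$
For $f(y)=\ln(1+y)$ the sum is at least $\ln(1+d^{1/3})$, so (8) gives $D_1\ge(c\ln d-C)/d$. For $f(y)=y$ we get, using (5), that $d\sigma\ge cd^{1/6}|x|$. The first bound in (9) then gives $D_2\ge0$. This proves (7).

*Case 2: $\delta\le1/d$.* By (9),
$$D_2\ge\tfrac{d-2}2\sigma^2-C\sigma-C/d\ge-C/d .$$
Together with (8) this proves (7).

*Case 3: $1/d<\delta<d^{-1/4}$.* Put $\lambda=d\delta$. By (6), $x_i\ge1/2$ for all $i\in J$. Lemma 5.2 shows that, for each $j$, with probability at least $c$ we have
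$$|mg_j|\ge\delta/(256z^3).$$
The right side is less than $\delta$, and within distance $\delta$ of $x_j$ we have $\psi''\ge\psi''(x_j)/4$. The Taylor remainder of a convex function grows with the length of the step, so
$$G\ge c\,\delta^2z^{-6}\sum_j\psi''(x_j).$$

The factor $z^{-6}$ is small only when many coordinates are near the boundary, and then the sum compensates for it. Indeed, (6) gives $1+da_j\le4\lambda z_j$. Also $z_j^{-2}\ge ce^{-z_j^2/4}\ge c\pi_je^{z_j^2/4}$. Summing over $z_j\ge z$, and then using $1+y\ge y^{1/4}$, we get
$$\sum_j\psi''(x_j)\ge d\big(1+c\lambda^{-2}e^{z^2/4}\big)\ge c\,d\,\lambda^{-1/2}e^{z^2/16}.$$
As $z^{-6}e^{z^2/16}\ge c$, it follows that $G\ge c\lambda^{3/2}/d$. Inserting the average of our two lower bounds on $G$ into (9) gives
$$D_2\ge\frac{d-2}4\sigma^2-C\sigma+\frac{c\lambda^{3/2}-C\lambda}d\ge\frac{\lambda-C}d.$$
With (8), this proves (7) in the last case.

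By (2), the increments of $V(X_n)$ have conditional second moments bounded uniformly in $n$. The strong law for martingales gives, almost surely,
$$V(X_n)=\sum_{j<n}(D_1+D_2)(X_j)+o(n).$$
Since $V$ is bounded above, (7) implies the theorem. ■

## 6. General Convex Bodies

Without coordinate symmetries we lose (4), and the pull $-E[sq]$ can be very small in some directions. Lemma 2.7 shows that an error in such a direction also generates very little noise.

We use two known facts about a uniformly random point $Y$ of an isotropic body $K$ centered at the origin.

**Theorem 6.1** (Kannan et al., 1995) *We have $B\subseteq K\subseteq(d+1)B$.*

**Theorem 6.2** (Paouris, 2006) *There is an absolute constant $C_0$ such that $P(|Y|\ge C_0\sqrt d)\le e^{-\sqrt d}$.*

**Proof of Theorem 2.5:**
We can take $r=1$, by scaling in part 1 and by Theorem 6.1 in part 2. Fix a unit vector $v$. Put $\xi(g)=\partial_vN(g)$ and $\rho(g)=|g|/N(g)$. Both depend only on the direction of $g$. We have $|\xi|\le1$, $\rho\le R$ and $s=-\rho\xi$. Also $E[s^2]>0$, since $N$ is not constant along $v$.

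Apply Lemma 2.7, and then Jensen's inequality in $|g|$ with $E|g|\le\sqrt d$:
$$-2E[sq]\ge E\frac{\xi^2}{|g|/\rho+2}\ge E\frac{s^2}{\rho(\sqrt d+2\rho)}.$$
By (3),
$$2\chi(v)\le\alpha\,E\Big[s^2\Big(\alpha-\frac1{\rho(\sqrt d+2\rho)}\Big)\Big]. \tag{10}$$
Part 1 follows from Lemma 3.1.

For part 2 we may assume that $d$ is large, because part 1 and Theorem 6.1 cover bounded $d$. Let $R_0=2C_0\sqrt d$. We claim that
$$E[s^2;\ \rho>2R_0]\le E[s^2;\ \rho\le R_0]. \tag{11}$$
The direction of $Y$ has density proportional to $\rho^d$ on the sphere. So there is $\omega>0$ such that, for every set $U$ of directions,
$$E[s^2;\ g/|g|\in U]=\omega\,E\big[\xi(Y)^2\rho(Y)^{2-d};\ Y/|Y|\in U\big].$$
In particular, the left side of (11) is at most $\omega(2R_0)^{2-d}$.

The function $(1-N(y))\langle y,v\rangle$ vanishes on $\partial K$. Integrating its derivative along $v$ over $K$ gives
$$E[\xi(Y)\langle Y,v\rangle]=E[1-N(Y)]=\frac1{d+1}.$$
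By isotropy and Cauchy–Schwarz, $E[\xi(Y)^2]\ge(d+1)^{-2}$.

Moreover, $|Y|=N(Y)\rho(Y)$, the two factors are independent, and $P(N(Y)\ge1/2)\ge1/2$. Theorem 6.2 therefore gives $P(\rho(Y)>R_0)\le2e^{-\sqrt d}$. The right side of (11) is thus at least
$$\omega R_0^{2-d}\big((d+1)^{-2}-2e^{-\sqrt d}\big),$$
which proves (11) for large $d$.

By (11), the event $\rho\le2R_0$ carries at least half of $E[s^2]$. So (10) is negative whenever $\alpha<1/(4R_0(\sqrt d+4R_0))$, and this bound is a constant multiple of $1/d$. ■

## 7. A Slow Isotropic Body

We take the product of a cube and a ball. Rays almost always end on the cube factor, so they carry no information about the position in the ball.

**Proof of Theorem 2.6:**
Let $d=2k$ and $b=\sqrt{k+2}$. The body
$$K=[-\sqrt3,\sqrt3]^k\times\{w\in\mathbb R^k:|w|\le b\}$$
is isotropic. Start at $X_0=(0,w_0)$ with $|w_0|=b/2$. The function
$$W(w)=\min\big\{1,(b/(4|w|))^{k-2}\big\}$$
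is superharmonic on $\mathbb R^k$, and $W(w_0)=2^{2-k}$.

Consider a step from $(y,w)$ to $(y',w')$ in direction $g=(g',g'')$. The event $F=\{\|g'\|_\infty\ge30,\ |g''|\le2b\}$ has probability at least $1-e^{-cd}$. On $F$, every $t$ for which $y+tg'$ lies in the cube satisfies $|t|\le2\sqrt3/30$, and hence $|tg''|<b/4$.

If $|w|\le3b/4$, then on $F$ the chord is determined by the cube alone, so $m$ does not depend on $g''$. Given $g'$ and $|g''|$, the point $w'$ is then uniform on a sphere around $w$. Thus $E[W(w');F]\le W(w)$. If $|w|>3b/4$, then on $F$ we have $|w'|\ge b/2$ and $W(w')\le2^{2-k}$.

In both cases $EW(w')\le W(w)+e^{-cd}$. Since $W=1$ at every point of $\frac14K$, optional stopping completes the proof. ■

**Remark 1** The same body stops round-robin ray shooting, the subject of Question 3 of Chhabra et al. (2007). Use the orthonormal vectors $(e_i,\pm e_i)/\sqrt2$ as coordinate axes. For $k\ge10$ we have $b/2+\sqrt3\le b$, so $X_0$ bisects every axis-parallel chord through it and never moves.

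## 8. Discussion and Future Work

We have shown that chord bisection can be repelled by the center of a symmetric body, and that on the cube it is driven to the boundary. Damping by a factor of order $1/d$ restores convergence in isotropic position. A logarithmic gap remains between this bound and the threshold for the cube.

**Question 1** *Does $\alpha=c(\ln d)/d$ suffice for every isotropic symmetric body?*

For bodies in arbitrary position our step size depends on $R/r$. In the plane no such dependence is needed.

**Question 2** *Is there a step size, depending only on $d$, that works for all symmetric convex bodies?*

Our divergence results are asymptotic in $d$, and we have not tried to make the dimension explicit.

**Question 3** *What is the smallest dimension in which plain bisection can miss the center?*

## Appendix A.

Here we prove Lemma 4.1 (Subsection A.1), Lemmas 5.1 and 5.2 (Subsection A.2), and Lemma 2.7 (Subsection A.3).

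### A.1 A Lower Bound on the Logarithmic Drift

**Proof of Lemma 4.1:**
Put $u=\alpha s$, $\ell=\ln(1+u^2)$ and $w=2u/(1+u^2)$. Then
$$\ln|A_gv|^2=\ell+\ln(1+wq).$$
We have $|w|\le1$ and $w^2\le4\ell$. Since $|u|\le\sqrt d$, considering $|u|\le1$ and $|u|>1$ separately gives
$$|w-2u|=\frac{2|u|^3}{1+u^2}\le\frac{C\sqrt d}{\ln d}\,\ell .$$
On the event $|q|\le5\sqrt{(\ln d)/d}$ we have $\ln(1+wq)\ge wq-w^2q^2$, and hence
$$\ln|A_gv|^2\ge2uq+\big(1-C/\sqrt{\ln d}\big)\ell .$$
The complementary event has probability at most $2d^{-25/2}$, by the bound $P(|q|>t)\le2e^{-dt^2/2}$. Both sides of the last display have $L^2$ norm $O(\sqrt d)$, the left side by (2). By Cauchy–Schwarz, the complementary event contributes at most $d^{-3}$ to their expected difference. Take expectations and use (4). ■

### A.2 Technical Results about Chords of the Cube

**Proof of Lemma 5.1:**
Replacing $g$ by $-g$ exchanges $\rho_+$ and $\rho_-$, so $E[mg_i]=E[\rho_+g_i]$. The event $\rho_+>t$ is the intersection of the independent events $-b_i/t<g_i<a_i/t$. Let $p_i(t)$ be their probabilities and $Q(t)=\prod_ip_i(t)$. Let $\nu_i(t)$ be the absolute value of the conditional mean of $g_i$ on its event. With $\varphi$ the standard Gaussian density,
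$$\sum_i|E[mg_i]|\le\int_0^\infty Q\sum_i\nu_i\,dt,\qquad\nu_i=\frac{\varphi(a_i/t)-\varphi(b_i/t)}{p_i}.$$
If $a_i\ge t$, then $-tp_i'\ge\varphi(a_i/t)$, so $\nu_i\le-tp_i'/p_i$. If $a_i<t$, then $p_i\le P(Z<1)$. In this case $\nu_i\le E|Z|\le C\ln(1/p_i)$, where the first inequality holds because the interval contains $0$.

Let $\tau^2=E[\rho_+^2]$. Using $Q\ln(1/Q)\le CQ^{3/4}$ and $Q\le\min\{1,\tau^2/t^2\}$, we get
$$\sum_i|E[mg_i]|\le\int_0^\infty\big(-tQ'+CQ\ln(1/Q)\big)\,dt\le E[\rho_+]+C\tau\le C\tau .$$

It remains to bound $\tau$. Let $\rho'\ge\rho_+$ be the value $\rho_+$ would take without the constraint on the first coordinate. It is independent of $g_1$. When $-2\le g_1\le-1$, we have $\rho_-\le\delta$ and $\rho_+\ge\min\{\rho',1/2\}$, so $\min\{\rho',1/2\}\le\delta+2|m|$. By independence,
$$E\min\{\rho_+,1/2\}^2\le E\min\{\rho',1/2\}^2\le C(\delta^2+\sigma^2).$$
Finally, $\rho_+\le2/\|g\|_\infty$. Thus $E[\rho_+^4]\le C$ for $d\ge5$, and $P(\rho_+>1/2)\le e^{-cd}$. By Cauchy–Schwarz, $\tau^2\le C(\delta^2+\sigma^2+e^{-cd})$. ■

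**Proof of Lemma 5.2:**
Let $\eta=1/(4z^2)<1$ and $y_i=(1+\eta)z_i$. For $i\in J$ define
$$F_i=\{\,y_i\le|g_i|\le y_i+1,\ \text{ and }|g_j|\le z_j\text{ for all }j\ne i\,\}.$$
These events are disjoint. The conditions on the coordinates $j\ne i$ hold with probability at least $1/2$. Since $1/2<y_i\le2z_i$ and $y_i^2-z_i^2\le3/4$,
$$P(F_i)\ge c\,e^{-y_i^2/2}/y_i\ge c\,e^{-z_i^2/2}/z_i\ge c\pi_i .$$

On $F_i$ we may assume $g_i>0$, because $|m|$ is even in $g$. Every coordinate $j\ne i$ permits a move of at least $a_j/|g_j|\ge1/\theta\ge(1+\eta)a_i/g_i$ in either direction. Also $b_i\ge(1+2x_i)a_i$. Hence
$$\rho_+=\frac{a_i}{g_i},\qquad\rho_-\ge\min\Big\{\frac1\theta,\frac{b_i}{g_i}\Big\}\ge(1+\eta x_i)\rho_+ .$$
Since $g_i\le4z_i$ and $\delta\theta=z_1\le z$, we have $\rho_+\ge1/(4\theta)\ge\delta/(4z)$. This gives $|m|\ge x_i\delta/(32z^3)$.

Given $F_i$, the coordinates of $g$ are independent. Each has absolute value at least $1/4$ with probability at least $P(1/4\le|Z|\le1/2)$. The last claim follows from Chebyshev's inequality. ■

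### A.3 A Gaussian Inequality for Norms

We follow the Fisher information in one direction along the heat flow. The differentiation formula (13) is standard (see, e.g., Eldan et al., 2020, for its stochastic form), and Hessian estimates like (12) appear in Brigati and Pedrotti (2024). We use two classical facts:

- A convolution of a log-concave function with a Gaussian density is log-concave (Prékopa, 1973).
- If a probability density is a log-concave multiple of a Gaussian density with covariance $tI$, then its covariance is at most $tI$ (Brascamp and Lieb, 1976).

**Proof of Lemma 2.7:**
Fix $\lambda>0$. Let $f=e^{-\lambda N}$, $f_t(y)=Ef(y+\sqrt t\,g)$ and $U_t=-\ln f_t$. For $t>0$ the function $U_t$ is smooth, even and convex.

If $W$ has density proportional to $f(w)e^{-|w-y|^2/(2t)}$, then $\nabla U_t(y)=\lambda E\nabla N(W)$. Differentiating again along a unit vector $u$ gives
$$\partial_u^2U_t(y)=\frac\lambda t\,\mathrm{Cov}\big(\partial_uN(W),\langle W,u\rangle\big)\le\frac\lambda{\sqrt t},$$
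because $|\partial_uN|\le1$ and $\mathrm{Var}\langle W,u\rangle\le t$. Thus $0\preceq\nabla^2U_t\preceq(\lambda/\sqrt t)I$, which implies
$$|\nabla\partial_vU_t|^2\le\frac\lambda{\sqrt t}\,\partial_v^2U_t. \tag{12}$$

Put $h_t=f_t(\partial_vU_t)^2=(\partial_vf_t)^2/f_t$, and define
$$\Theta(t)=E\,h_t(\sqrt{1-t}\,g),\qquad\Lambda=-\partial_v^2f_1(0).$$
Both $f_t$ and $\partial_vf_t$ solve the heat equation $\partial_t=\frac12\Delta$. The chain rule gives $(\frac12\Delta-\partial_t)h_t=f_t|\nabla\partial_vU_t|^2$. Therefore, for $0<t<1$,
$$-\Theta'(t)=E\big[\big(f_t|\nabla\partial_vU_t|^2\big)(\sqrt{1-t}\,g)\big]. \tag{13}$$
Differentiation under the expectation is justified because $\ln f$ is Lipschitz: for $t$ bounded away from $0$, each derivative of $f_t$ is bounded by a constant times $f_t\le1$.

We have $f_t\,\partial_v^2U_t=h_t-\partial_v^2f_t$. The semigroup property gives $E\,\partial_v^2f_t(\sqrt{1-t}\,g)=-\Lambda$. So (12) and (13) yield
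$$-\Theta'(t)\le\frac\lambda{\sqrt t}\big(\Theta(t)+\Lambda\big).$$
In other words, $e^{2\lambda\sqrt t}(\Theta(t)+\Lambda)$ is nondecreasing. Since $f_1$ is even, $\Theta(1)=0$. Hence
$$\Theta(0+)\le(e^{2\lambda}-1)\Lambda .$$

Write $\xi=\partial_vN(g)$. As $t\to0$, the functions $h_t$ are uniformly bounded and converge almost everywhere to $(\partial_vf)^2/f$. This gives the first identity below, and Gaussian integration by parts gives the second:
$$\Theta(0+)=\lambda^2E\big[\xi^2e^{-\lambda N(g)}\big],\qquad\Lambda=\lambda E\big[\langle g,v\rangle\,\xi\,e^{-\lambda N(g)}\big].$$
Using $e^{2\lambda}-1\le2\lambda e^{2\lambda}$, we conclude that
$$E\big[\langle g,v\rangle\,\xi\,e^{-\lambda N(g)}\big]\ge\tfrac12E\big[\xi^2e^{-\lambda(N(g)+2)}\big].$$
Integrating over $\lambda\in(0,\infty)$ proves the lemma. Fubini's theorem applies because $\langle g,v\rangle\xi/N(g)$ is bounded. ■
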